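# Outlier Correction using Wide Random Generative Models: Sharp Thresholds at $2k$ and $3k$ Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many outliers can be corrected when a signal in the range of a random generative network is observed through $m$ Gaussian measurements. The network has $k$ inputs, fixed depth, Gaussian weights, no biases, and ReLU or leaky ReLU activations. Its width-to-input ratios are large and polynomially comparable. We assume either that the network is sufficiently nonlinear or that $m/k$ exceeds an explicit constant depending on the slope and depth. The first case covers ReLU at every depth, and slopes up to $0.2$ at depth at least two.

We prove that, with probability tending to one as $k\to\infty$, every signal can be recovered under $l$ outliers if and only if $m-2l\ge 2k$. Recovery under noise has a different threshold. For $m=O(k)$, the best noise amplification is bounded independently of $k$ and of the widths when $m-2l\ge(3+\varepsilon)k$. It is at least a power of the width-to-input ratio when $m-2l\le(3-\varepsilon)k$. A signal fixed in advance needs only $m-2l\ge(1+\varepsilon)k$. For slopes tending to one, we find the curves along which the two uniform thresholds descend to $k$. The results are information-theoretic and place no restriction on the running time of the decoder.

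*Keywords:* generative model, outlier correction, sharp threshold, injectivity, noise stability.

## 1 Introduction

Compressed sensing recovers a structured signal from few linear measurements [1, 2]. In sensor networks, power grids and communication channels, some of these measurements can be grossly wrong. For a signal $x\in\mathbb R^n$ and a matrix $\mathcal M\in\mathbb R^{m\times n}$, the observation is then
$$y=\mathcal Mx+e+\eta,\tag{1.1}$$
where $e$ has at most $l$ nonzero entries of arbitrary size and $\eta$ is noise. The basic question is how large $l$ can be. In coding terms, it asks for the minimum distance of the set of clean measurement vectors.

When $x$ ranges over a $k$-dimensional subspace and $\mathcal M$ is generic, the answer is $m-2l\ge k$. Candès and Tao [3] showed that linear programming corrects a constant fraction of outliers in this setting. Xu et al. [4] gave necessary and sufficient recovery conditions for nonlinear measurements.

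Bora et al. [5] replaced the subspace by the range of a $d$-layer network $G:\mathbb R^k\to\mathbb R^n$. They proved stable recovery from $O(kd\log n)$ Gaussian measurements when the widths are at most $n$. Lower bounds are known for specially constructed generators [6, 7], and corrupted data are treated in [8]. For random ReLU networks without outliers, efficient algorithms succeed with $k$ measurements up to factors depending on the depth and the widths [9, 10, 11]. Aubin et al. [12] computed thresholds for typical signals. These results do not give the exact number of measurements needed to recover all signals.

Yi et al. [13] introduced model (1.1) with $x=G(z)$. For random linear networks their argument gives $l\le(m-k-1)/2$ for all signals. For leaky ReLU networks they absorb the activations into diagonal matrices and repeat the linear argument. These matrices depend on the inputs, so the argument does not settle the nonlinear case. Whitney-type dimension counts show that $2k+1$ random measurements suffice for injectivity [14, 15]. This leaves a factor of two, and it says nothing about noise. The injectivity threshold of one expanding ReLU layer [16, 17] is a different question, since there the information is lost in the activation.

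In this paper, we determine the thresholds for wide, bias-free Gaussian networks of fixed depth, as specified in Section 2. Let $\kappa\in(0,1)$ be the fraction of the energy of the infinitely wide network that lies in its linear part. Our contributions, each holding with probability tending to one, are as follows.

- **Exact recovery.** Suppose that $\kappa<1/\sqrt2$ or $m\ge6(1-\kappa)^{-1/4}k$. Then all signals can be recovered under $l$ outliers if and only if $m-2l\ge2k$. The largest correctable number of outliers is exactly $\lfloor m/2\rfloor-k$.
- **Stable recovery.** For $m=O(k)$ and $m-2l\ge(3+\varepsilon)k$, noise is amplified by a factor independent of $k$ and of the widths. If $\kappa<1/\sqrt3$ or $m\ge12(1-\kappa)^{-1/3}k$, the constant $3$ cannot be lowered.
- **One signal.** The count of [13] is valid for a signal fixed before $\mathcal M$ is drawn. For $m=O(k)$, recovery of that signal is stable once $m-2l\ge(1+\varepsilon)k$.
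- **Nearly linear networks.** Let the slope $h$ tend to $1$ with $m/k=(1-h)^{-\alpha}$, $0<\alpha<1$. The two uniform thresholds, divided by $k$, tend to $\min\{2,\frac1{1-\alpha}\}$ and $\min\{3,\frac1{1-\alpha}\}$. Hence the hypotheses above cannot be dropped, and their exponents $1/4$ and $1/3$ are optimal.

To our knowledge, the necessity of $2k$ and the threshold $3k$ are new even for $l=0$.

The number $3k$ comes from the kink of the activation. A short secant of the range of $G$ points nearly along $J(z)v$, where $J$ is the Jacobian. Turning $z$ by an angle $t^2$ flips a fraction of order $t^2$ of the neurons, which moves $J(z)v$ by order $t$. At resolution $t$ there are thus about $t^{-k}$ choices of $v$ and $t^{-2k}$ choices of $z$. The secants form a set of dimension $2k$, but at the scales resolved by the width it has the covering numbers of a set of dimension $3k$.

Sufficiency then follows by covering the normalized secants, a standard method [18]. The main work is necessity, where we must show that a random null space meets this nonconvex set. We use a second moment, as has been done for random polynomial systems [19, 20]. We raise the success probability to $1-o(1)$ by adding the constraints one at a time, an idea used for the symmetric perceptron [21, 22].

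The paper is organized as follows. Section 2 states the problem. Section 3 develops the lemmas and proves the main results, Theorems 3.12 and 3.13. Section 4 concludes.

**Notations:** We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\angle(x,x')$ for the angle between two vectors. The matrix $\mathcal M_S$ consists of the rows of $\mathcal M$ indexed by $S$. For a unit vector $z$, $P_z$ is the projection onto $z^\perp$. The least size of a $t$-net contained in $T$ is $N(T,t)$, and $x_+=\max(x,0)$.

## 2 Problem Statement

Fix a slope $h\in[0,1)$, a depth $d\ge1$ and a constant $B\ge1$. The generator is
$$G(z)=a\big(W^{(d)}\cdots a(W^{(1)}z)\cdots\big),\qquad a(t)=\sqrt{\tfrac{2}{1+h^2}}\,\max(t,ht).$$
Here $W^{(i)}\in\mathbb R^{n_i\times n_{i-1}}$ has independent $\mathcal N(0,1/n_i)$ entries, $n_0=k$ and $n_d=n$. The normalizations only rescale $G$. The widths satisfy
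$$wk\le n_i\le w^Bk,\qquad i=1,\dots,d,\tag{2.1}$$
where $w$ may be a large constant or may grow with $k$. The matrix $\mathcal M$ has $m\ge k$ rows and independent $\mathcal N(0,1)$ entries. All these matrices are independent and known to the decoder.

We observe (1.1) with $x=G(z)$. We call $l$ outliers *correctable* if, for $\eta=0$, some decoder returns $G(z)$ for every $z$ and every $e$ with $\|e\|_0\le l$. The *noise amplification* $A_l$ is the infimum of all $A$ for which some decoder $\hat x$ satisfies
$$\|\hat x(y)-G(z)\|\le A\,\|\eta\|/\sqrt m\qquad\text{for all }z,\ \eta\text{ and }\|e\|_0\le l.$$
Our positive results use least trimmed squares [23]:
$$\hat x=G(\hat z),\qquad \hat z\in\arg\min_z\ \min_{|S|=m-l}\|(\mathcal MG(z)-y)_S\|.\tag{2.2}$$

To measure nonlinearity, put
$$\lambda=\frac{(1-h)^2}{1+h^2},\qquad K(\cos\vartheta)=\cos\vartheta+\frac\lambda\pi(\sin\vartheta-\vartheta\cos\vartheta),\quad 0\le\vartheta\le\pi.$$
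Then $K'(\cos\vartheta)=1-\lambda\vartheta/\pi$. The function $K$ is increasing and convex, has nonnegative Taylor coefficients, and satisfies $K(1)=1$ and $K(q)>q$ for $q<1$. Let $K_d$ be its $d$-fold composition, and define
$$\kappa=K_d'(0).$$
The chain rule gives $\kappa\ge2^{-d}$ and $\lambda/2\le1-\kappa\le d\lambda/2$. The negative results use the conditions
$$\kappa<1/\sqrt2\quad\text{or}\quad m\ge6(1-\kappa)^{-1/4}k,\tag{N2}$$
$$\kappa<1/\sqrt3\quad\text{or}\quad m\ge12(1-\kappa)^{-1/3}k.\tag{N3}$$

**Remarks:** (1) For ReLU, $\kappa\le1/2$ at every depth. For $h\le0.2$, we have $\kappa<0.70$ at every depth and $\kappa<0.53$ for $d\ge2$. For every slope, $\kappa\le1-K_d(0)\to0$ as $d\to\infty$. (2) Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on fixed parameters such as $h,d,B,\varepsilon$, and never on $k$, $m$ or $w$. We take $k$ and $w$ large in terms of these parameters.

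## 3 Performance Analysis

We first reduce recovery to a property of the secants of $G$ and give a criterion for a random null space to come close to a set. We then study the secants of infinitely wide and of finite networks, and finally derive the thresholds.

### 3.1 Necessary and Sufficient Recovery Conditions

For $1\le r\le m$ define
$$\gamma_r=\min_{|S|=r}\ \min_{G(z)\ne G(z')}\frac{\|\mathcal M_S(G(z)-G(z'))\|}{\sqrt m\,\|G(z)-G(z')\|},\tag{3.1}$$
and put $\gamma_r=0$ for $r\le0$. This is nondecreasing in $r$. The minima in (2.2) and (3.1) are attained, because the range of $G$ and its difference set are finite unions of polyhedral cones. The noiseless part of the next statement is the condition of [4] and [13, Theorem 4.1].

**Theorem 3.1.** *Let $G$ be nonconstant and $r=m-2l$. Then $l$ outliers are correctable if and only if $\gamma_r>0$, and $1/\gamma_r\le A_l\le2/\gamma_r$.*

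*Proof:* The optimal value in (2.2) is at most $\|\eta\|$. The selected rows include a set $S$ of $r$ rows without outliers. Hence
$$\|\mathcal M_S(\hat x-G(z))\|\le2\|\eta\|,\tag{3.2}$$
which proves both positive statements.

Conversely, take $z,z',S$ attaining (3.1). Let $y$ be the average of $\mathcal MG(z)$ and $\mathcal MG(z')$ on $S$. Let it agree with the first vector on $l$ other rows and with the second on the rest. Each signal explains $y$ with $l$ outliers and noise of norm $\frac12\|\mathcal M_S(G(z)-G(z'))\|$. Any decoder errs by at least $\frac12\|G(z)-G(z')\|$ on one of them. For $r\le0$, use any two distinct signals and $S=\emptyset$. $\square$

### 3.2 Null Spaces of Random Matrices

Let $\omega$ have law $\mu$, and let $s(\omega)\in\mathbb R^n$ be a unit vector. Write $\rho=\langle s(\omega),s(\omega')\rangle$ for independent copies $\omega,\omega'$. Split the first $rb\le m$ rows of $\mathcal M$ into $r$ groups of size $b$. A *transversal* $S$ contains one row from each group.

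For $\delta\in(0,1)$, the *planted law* of $(\omega,S,\mathcal M)$ is defined as follows. Draw $\omega\sim\mu$ and a uniform transversal $S$. Draw $\mathcal M$ as a standard Gaussian matrix, except that the component $\mathcal M_Ss(\omega)$ has law $\mathcal N(0,\delta^2I)$. Put
$$R_b(x)=1+\frac{(1-x^2)^{-1/2}-1}{b},\qquad R(x)=R_b\big((1-\delta^2)x\big).$$

**Lemma 3.2.** *Suppose that, for some $c_0\in(0,1]$,*
$$\mathbb E\big[R(\rho)^re^{c_0r\rho^2}\big]\le C_0.\tag{3.3}$$
*Let $\mathcal E$ be an event of planted probability at least $1-p$. For a standard Gaussian $\mathcal M$, with probability at least $1-Cr^{-1/2}-r^Cp$ there is a pair $(\omega,S)$ with $(\omega,S,\mathcal M)\in\mathcal E$. Here $C$ depends only on $c_0$ and $C_0$.*

*Proof:* We may assume that $r$ is large. Let $\varphi$ be the density of $\mathcal N(0,\delta^2)$ with respect to $\mathcal N(0,1)$. Let $\psi_j(\omega)$ be the average of $\varphi(\mathcal M_is(\omega))$ over the rows $i$ of group $j$. A Gaussian integral gives $\mathbb E\psi_j(\omega)=1$ and $\mathbb E\psi_j(\omega)\psi_j(\omega')=R(\rho)$. Therefore
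$$Z_j=\int\prod_{i\le j}\psi_i\,d\mu,\qquad Y_j=\iint\prod_{i\le j}\psi_i(\omega)\psi_i(\omega')\,R(\rho)^{r-j}e^{c_0r\rho^2}\,d\mu\,d\mu$$
are positive martingales, with $Z_0=1$ and $Y_0\le C_0$. Put
$$X_j=\frac{Z_j}{Z_{j-1}},\qquad L_j=e^{48j/(c_0r)}\log r,\qquad y_j=\frac{6L_j}{c_0r}.$$
Stop at the first $j$ for which $Y_j>r$, or $X_j<1/2$, or $Z_j<e^{-L_j}$.

Suppose that we have not stopped by time $j<r$, and condition on the first $j$ groups. Let $\langle\cdot\rangle_j$ be the average over two independent samples from $Z_j^{-1}\prod_{i\le j}\psi_i\,d\mu$. Since $R\ge1$,
$$\langle R\,e^{c_0r\rho^2}\rangle_j\le Y_j/Z_j^2\le e^{3L_j},\qquad\text{so}\qquad\langle R\,\mathbf 1\{\rho^2>y_j\}\rangle_j\le r^{-3}.$$

Write $X_{j+1}-1=Q+T$, where $Q$ is the Hermite component of degree two. With $\widetilde R=(1-\delta^2)^2\rho^2/(2b)$, we have $\mathbb EQ^2=\langle\widetilde R\rangle_j$ and $\mathbb ET^2=\langle R-1-\widetilde R\rangle_j$. For $\rho^2\le1/2$, we have $R-1\le\rho^2$ and $0\le R-1-\widetilde R\le\rho^4$. Thus
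$$\mathbb EQ^2\le\operatorname{Var}X_{j+1}\le2y_j,\qquad\mathbb ET^2\le2y_j^2.$$
A centered Gaussian quadratic form satisfies $\mathbb EQ^4\le15(\mathbb EQ^2)^2$. Markov's inequality therefore gives $\mathbb P(X_{j+1}<1/2)\le Cy_j^2$.

For $x>0$ we have $x^{-1}\mathbf 1\{x\ge1/2\}\le1-(x-1)+2(x-1)^2$. Hence the process
$$Z_j^{-1}\prod_{i\le j}\mathbf 1\{X_i\ge1/2\}\,e^{-4y_{i-1}}$$
is a supermartingale up to the stopping time. Since $4\sum_{i<j}y_i\le L_j/2$, it is at least $\sqrt r$ if we stop for the third reason alone. By the maximal inequality and a union bound, the probability of stopping is at most
$$C_0/r+C(\log r)^2/r+r^{-1/2}.$$
Outside this event, $Z_r\ge r^{-C}$.

Finally, $Z_r$ is the average of $\prod_{i\in S}\varphi(\mathcal M_is(\omega))$ over $(\omega,S)$. The part of this average coming from triples outside $\mathcal E$ has expectation at most $p$. If no triple lies in $\mathcal E$, that part equals $Z_r$. Markov's inequality completes the proof. $\square$

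### 3.3 Generative Models via Infinitely Wide Neural Networks

Let $g$ be the standard Gaussian linear functional on a Hilbert space, and put $\Phi_1(p)=a(g(p))\in L^2$. This map preserves norms. For unit vectors, $\langle\Phi_1(p),\Phi_1(p')\rangle=K(\langle p,p'\rangle)$, by the arc-cosine formula [24]. In particular, $\Phi_1$ does not increase angles.

The derivative of $\Phi_1$ at $p\ne0$ is the isometry $y\mapsto a'(g(p))g(y)$. The squared jump of $a'$ is $2\lambda$. The signs of $g(p)$ and $g(p')$ differ with probability $\angle(p,p')/\pi$, and given this event $g(y)^2$ has mean at most $2\|y\|^2$. So $\|\nabla\Phi_1(p)-\nabla\Phi_1(p')\|^2\le4\lambda\angle(p,p')/\pi$.

Let $\Phi$ be the $d$-fold composition of such maps, starting from $\mathbb R^k$. It is $1$-Lipschitz, each $\nabla\Phi(x)$ is an isometry, and
$$\|\nabla\Phi(x)-\nabla\Phi(x')\|\le2d\sqrt{\lambda\angle(x,x')}.\tag{3.4}$$

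The series $K_{d-1}(q)-2^{1-d}q$ has nonnegative coefficients. By the Schur product theorem, the kernel of $\Phi$ dominates $2^{1-d}$ times that of $\Phi_1$. Since $a(t)=\sqrt{1-\lambda/2}\,t+\sqrt{\lambda/2}\,|t|$, every finite linear combination satisfies
$$\Big\|\sum c_i\Phi(x_i)\Big\|^2\ge2^{-d}\Big(\Big\|\sum c_ix_i\Big\|^2+\lambda\,\mathbb E\Big(\sum c_i|g(x_i)|\Big)^2\Big).\tag{3.5}$$

Define
$$H(x,x')=\nabla\Phi(x)^*\nabla\Phi(x'),\qquad\bar\kappa=\max(\kappa,\tfrac12),\qquad\Gamma(\phi)=1-\tfrac2\pi(1-\bar\kappa)\phi.$$

**Lemma 3.3.** *Let $z,z'$ be unit vectors at angle $\vartheta\in(0,\pi)$, and let $f(\vartheta)=K_d'(\cos\vartheta)$. Then $f$ is nonnegative and nonincreasing, and*
$$\|P_zH(z,z')P_{z'}\|\le\max\big\{f,\ \big|\,|f'|\sin\vartheta-f\cos\vartheta\,\big|\big\}.$$

*Proof:* The first claim holds because $K_d$ is increasing and convex. Put $q=\cos\vartheta$. Differentiating $\langle\Phi(x),\Phi(x')\rangle=\|x\|\|x'\|K_d(\cos\angle(x,x'))$ in both variables gives
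$$H(z,z')=K_d'(q)I+\big(K_d(q)-qK_d'(q)\big)zz'^T+K_d''(q)(z'-qz)(z-qz')^T.$$
Thus $P_zHP_{z'}$ equals $fI$ on the orthogonal complement of $z$ and $z'$. On their span it has rank at most one. The unit vectors along $z'-qz$ and $z-qz'$ have inner product $-q$, so its norm there is $|(1-q^2)K_d''(q)-qf|$. Finally, $(1-q^2)K_d''(q)=|f'|\sin\vartheta$. $\square$

**Lemma 3.4.** *With $\phi=\min(\vartheta,\pi-\vartheta)$, we have $\|P_zH(z,z')P_{z'}\|\le\Gamma(\phi)$.*

*Proof:* Let $\chi(\vartheta)=\arccos K(\cos\vartheta)\le\vartheta$. Convexity of $K$ gives $1-\cos\chi\ge K'(\cos\vartheta)(1-\cos\vartheta)$. The function $x\sin x/(1-\cos x)=x\cot(x/2)$ decreases on $(0,\pi)$. Therefore
$$\chi\sin\chi\ge K'(\cos\vartheta)\,\vartheta\sin\vartheta=\vartheta\chi'\sin\chi.$$
So $\vartheta\chi'\le\chi$. The iterates $\vartheta_0=\vartheta$, $\vartheta_{i+1}=\chi(\vartheta_i)$ then satisfy $0\le\vartheta\vartheta_i'\le\vartheta_i$.

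We have $f=\prod_{i<d}(1-p_i)$ with $p_i=\lambda\vartheta_i/\pi$. Since $\vartheta_i/\vartheta$ is nonincreasing, for $0\le t\le1$,
$$f(t\pi/2)\le\prod_i\big(1-t\,p_i(\pi/2)\big)\le1-t(1-\kappa).$$
The last step uses convexity of the product in $t$. For $\vartheta\ge\pi/2$ we have $f\le\kappa$. Thus $f\le\Gamma(\phi)$ in all cases.

Next, $\vartheta|f'|\le\sum_ip_i\prod_{j\ne i}(1-p_j)$. This is the probability of exactly one success in independent trials with success probabilities $p_i\le\vartheta/\pi$. It is at most $1-f$. It is also at most the probability of an odd number of successes, which is $\frac12(1-\prod_i(1-2p_i))\le\max(\frac12,\vartheta/\pi)$.

If $\vartheta\le\pi/2$, both $|f'|\sin\vartheta\le1/2$ and $f\cos\vartheta$ lie in $[0,\Gamma(\phi)]$, and Lemma 3.3 applies. If $\vartheta>\pi/2$, put $F=\max(f,1/2)\le\bar\kappa$. Then $|f'|\le\frac2\pi(1-F)$, and
$$|f'|\sin\phi+f\cos\phi\le\tfrac2\pi(1-F)\phi+F\cos\phi\le1-\tfrac2\pi(1-F)\phi\le\Gamma(\phi).$$
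The middle inequality is affine in $F$. It is clear at $F=1$, and at $F=1/2$ it reads $\cos\phi+4\phi/\pi\le2$, which holds on $[0,\pi/2]$. $\square$

The following function will govern the correlation of two random secants:
$$\Psi(x)=\max_{0\le\phi\le\pi/2}\ \sin^2\phi\,\Big(1-\frac{x^2}{\Gamma(\phi)^2}\Big)_+.$$
For $1<\beta\le3$ and an integer $b\ge1$, call $(\beta,b)$ *admissible* if
$$\beta\bar\kappa^2<b\qquad\text{and}\qquad\Psi(x)R_b(x)^{2\beta}<1\quad\text{for }0<x<1.$$

**Lemma 3.5.** *The pair $(\beta,b)$ is admissible in each of the following cases.*

1. *$\beta\in\{2,3\}$, $b=1$ and $\kappa<\beta^{-1/2}$.*
2. *$\kappa\ge1/\sqrt3$ and $b>(\Lambda-1)/(\Lambda^{1/\beta}-1)$, where $\Lambda=(1-\kappa)^{-1/2}$.*

*Proof:* In case 1, clearly $\beta\bar\kappa^2<1$. Put $\Gamma_2(\phi)=\cos(\phi/2)$ and $\Gamma_3(\phi)=\frac2{\sqrt3}\sin\frac{\pi-\phi}3$. The function $\Gamma_\beta$ is concave, with values $1$ at $0$ and $\beta^{-1/2}$ at $\pi/2$. Hence $\Gamma<\Gamma_\beta$ on $(0,\pi/2]$.

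With $y=\Gamma_\beta(\phi)^2$, the double and triple angle formulas give
$$\sin^2\phi\,\Big(1-\frac{x^2}{y}\Big)=\begin{cases}4(1-y)(y-x^2),&\beta=2,\\[2pt] \frac{27}4(1-y)^2(y-x^2),&\beta=3.\end{cases}$$
By the arithmetic-geometric mean inequality, this is at most $(1-x^2)^\beta=R_1(x)^{-2\beta}$. Replacing $\Gamma_\beta$ by $\Gamma$ makes the inequality strict for $0<x<1$.

In case 2, put $t=\sqrt{1-x^2}$. Only angles with $\Gamma(\phi)>x$ contribute to $\Psi$. Since $1+\Gamma\ge1+\kappa>\pi/2$, these satisfy $t^2>1-\Gamma(\phi)^2\ge\phi/\Lambda^2$. Therefore
$$\Psi(x)^{1/2}\le t\min(1,\Lambda^2t^2).$$
By hypothesis, $1+(y-1)/b<y^{1/\beta}$ at $y=\Lambda$. By concavity this holds on $(1,\Lambda]$, and also $b>\beta$. Thus $tR_b(x)^\beta<1$ for $1/\Lambda\le t<1$. For $t<1/\Lambda$, use that $\Lambda^2t^3R_b^\beta=\Lambda^2t^{3-\beta}(tR_b)^\beta$ is nondecreasing in $t$. $\square$

### 3.4 Generative Models via Neural Networks of Finite Width

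Let $J_i(x)$ be the product of the first $i$ weight matrices and the diagonal matrices of slopes at the input $x$, using the right slope at zero. Write $J=J_d$. Then $G(x)=J(x)x$, and $J$ is piecewise constant along every segment. By Sauer's lemma, $J_i$ takes at most $\prod_{j\le i}(en_j/k)^k\le w^{Ck}$ values. Put
$$\Delta=w^{-4^{-d}}.$$
The next lemma is a leaky ReLU version of the concentration results in [9, 10, 11].

**Lemma 3.6.** *With probability at least $1-e^{-k}$, we have $\|J(x)^TJ(x')-H(x,x')\|\le\Delta$ for all nonzero $x,x'$. On this event, for all $x_1,\dots,x_4$,*
$$\begin{aligned}\big|\langle G(x_1)-G(x_2),G(x_3)-G(x_4)\rangle-\langle\Phi(x_1)-\Phi(x_2),\Phi(x_3)-\Phi(x_4)\rangle\big|\\ \le\Delta\|x_1-x_2\|\|x_3-x_4\|.\end{aligned}\tag{3.6}$$

*Proof:* Let $\Delta_i$ be the largest error after $i$ layers, so that $\Delta_0=0$. Condition on the first $i-1$ layers and suppose that $\Delta_{i-1}\le1/2$. For unit vectors $x,x',u,u'$, put $p=J_{i-1}(x)x$ and $y=J_{i-1}(x)u$, and define $p',y'$ likewise. Then $u^TJ_i(x)^TJ_i(x')u'$ is the empirical mean, over $n_i$ Gaussian samples, of
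$$a'(g(p))\,a'(g(p'))\,g(y)\,g(y').\tag{3.7}$$
The four vectors lie in one of $w^{Ck}$ fixed subspaces of dimension at most $2k$.

In each such subspace, Boolean combinations of four halfspaces have VC dimension $O(k)$. Put $\nu=C\sqrt{(\log w)/w}$. The VC inequality and the Gaussian covariance bound [25], with a union bound, give two facts with probability at least $1-e^{-k}/d$. All these sets have empirical measure within $\nu$ of their Gaussian measure. The empirical covariance on each subspace is within $\nu$ of the identity.

By polarization it suffices to treat a unit vector $y=y'$. Truncate $g(y)^2$ at $\log w$. Integrating over levels shows that the truncated version of (3.7) deviates from its mean by at most $C\nu\log w$. The same holds for $\min(g(y)^2,\log w)$. Subtracting the latter from $g(y)^2$ bounds the empirical mean of the excess by $C\nu\log w+2w^{-1/2}$. So the empirical mean of (3.7) is uniformly within $Cw^{-1/3}$ of its expectation.

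This expectation is $\langle\nabla\Phi_1(p)y,\nabla\Phi_1(p')y'\rangle$, which depends only on the Gram matrix of the four vectors. That matrix is entrywise within $\Delta_{i-1}$ of its counterpart at infinite width. Taking positive semidefinite square roots realizes the two configurations in $\mathbb R^4$ at distance at most $2\sqrt{\Delta_{i-1}}$. By (3.4) for one layer, the two expectations differ by at most $C\Delta_{i-1}^{1/4}$.

Thus $\Delta_i\le C(\Delta_{i-1}^{1/4}+w^{-1/3})$, and $\Delta_d\le\Delta$ for large $w$. Integration along two segments gives (3.6). $\square$

Until the end of Section 3.5, we fix a network with this property. Let
$$\Sigma=\Big\{\frac{G(x)-G(x')}{\|x-x'\|}:x\ne x'\Big\},$$
and let $\Sigma_0$ be the subset in which $x'$ equals a given $z_0$. By (3.5) and (3.6), the squared norms of these vectors lie in $[2^{-d-1},2]$. In particular, $G$ is injective. In the next two lemmas, the constants depend only on $d$ and $B$.

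**Lemma 3.7.** *For $0<t\le1$, we have $N(\Sigma,t)\le w^{Ck}(C/t)^{2k}$. For $4\sqrt\Delta\le t\le1$,*
$$N(\Sigma,t)\le(C/t)^k(1+C\lambda/t^2)^{k+1},\qquad N(\Sigma_0,t)\le(C/t)^{k+3}.$$

*Proof:* The set $\Sigma$ is bounded and lies in $w^{Ck}$ subspaces of dimension at most $2k$. This gives the first bound.

By homogeneity, each element of $\Sigma$ is $\pm(G(z+\tau v)-G(z))/\tau$ for unit vectors $z,v$ and $0<\tau\le2$. By (3.6), distances change by at most $2\sqrt\Delta$ when we replace these vectors by
$$E(z,v,\tau)=\frac{\Phi(z+\tau v)-\Phi(z)}\tau=\int_0^1\nabla\Phi(z+\sigma\tau v)\,v\,d\sigma.$$
The first expression is $1$-Lipschitz in $v$. In the second, use (3.4), the bound $\angle(x,x')\le\pi\|x-x'\|/\|x\|$, and $\int_0^1|1-\sigma\tau|^{-1/2}d\sigma\le3$. For all $\tau,\tau'>0$ this gives
$$\|E(z,v,\tau)-E(z',v,\tau')\|\le C\sqrt{\lambda(\|z-z'\|+|\tau-\tau'|)}.$$
Nets of radius $ct$ for $v$ and $ct^2/\lambda$ for $(z,\tau)$ prove the second bound.

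For $\Sigma_0$ with $z_0\ne0$, the vector $z$ is fixed and $\tau$ is unrestricted. Since $\|E(z,v,\tau)-\Phi(v)\|\le2/\tau$, a grid of spacing $ct^2$ in $(0,C/t]$ suffices for $\tau$. For $z_0=0$, only a net for $v$ is needed. $\square$

**Lemma 3.8.** *Let $T\subseteq\Sigma$, $0<t\le1$, $k\le r\le\min(m,4k)$ and $L=\log(em/(kt))$. With probability at least*
$$1-e^{-k}-N(T,t)\big(Ct\sqrt L\,m/k\big)^r,$$
*we have $\|\mathcal M_Ss\|\ge t\sqrt k$ for all $s\in T$ and all $|S|=r$.*

*Proof:* Lemma 3.7 gives $\log N(\Sigma,x)\le Ck\log(2/x)$ for all $x\le1$. Indeed, for $x<4\sqrt\Delta$ we have $\log w\le C\log(2/x)$, so its first bound applies. By Dudley's inequality [25], the set of differences $s-s'$ of elements of $\Sigma$ with $\|s-s'\|\le t$ has Gaussian width at most $Ct\sqrt{kL}$.

Apply Chevet's inequality and Gaussian concentration [25], with a union bound over the at most $(em/k)^r$ sets $S$. With probability at least $1-e^{-k}$, all these differences satisfy $\|\mathcal M_S(s-s')\|\le C_1t\sqrt{kL}$, where $C_1\ge1$.

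For a fixed net point $s'$ and a fixed $S$, the probability that $\|\mathcal M_Ss'\|\le2C_1t\sqrt{kL}$ is at most $(Ct\sqrt L)^r$. A union bound and the triangle inequality finish the proof. $\square$

### 3.5 Secants in the Null Space

Put $\theta=\Delta^{1/4}$ and
$$D(z,v)=\frac{G(z+\theta v)-G(z-\theta v)}{2\theta}.$$
Define the law $\mu$ of $\omega=(z,v)$ as follows. The vector $z$ is uniform on the unit sphere, $u$ is uniform on the unit sphere of $z^\perp$, and
$$v=(1+\xi_1)u+\xi_2z,$$
where $\xi_1,\xi_2$ are independent and uniform on $[-1/k,1/k]$. These two scalars raise the number of parameters to exactly $2k-1$. Let $s(\omega)=D(z,v)/\|D(z,v)\|$.

For $\|v_1\|,\|v_2\|\le2$, the difference $D(z,v_1)-D(z,v_2)$ is an average of vectors $J(x)(v_1-v_2)$ with $\|x-z\|\le2\theta$. By Lemma 3.6 and (3.4),
$$\|J(x)^TJ(x')-H(z,z')\|\le C\sqrt\theta\quad\text{if }\|x-z\|,\|x'-z'\|\le2\theta.\tag{3.8}$$
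Since $D(z,0)=0$ and $H(z,z)=I$, we get $\|D(z,v)\|=1+O(\sqrt\theta+1/k)$ on the support of $\mu$.

**Lemma 3.9.** *Let $(z,v)$ be in the support of $\mu$. Let $\tilde z,\tilde v\in\mathbb R^k$ with $\|\tilde z\|\le2$, and put $t=\|D(z,v)-D(\tilde z,\tilde v)\|$. Then*
$$\|v-\tilde v\|\le Ct,\qquad\|z-\tilde z\|\le Ct/\sqrt\theta,\qquad\|P_z\tilde z\|\le Ct(t+\sqrt\theta).$$

*Proof:* Let $t_\infty$ be the same distance with $\Phi$ in place of $G$. We first prove the three bounds with $t_\infty$. The first follows from the linear term of (3.5).

Let $[x]_V$ denote $x$ clipped to $[-|V|,|V|]$. The expression $\frac12(|x+V|-|x-V|)=\operatorname{sign}(V)[x]_V$ is $1$-Lipschitz in $V$. We may therefore replace $\tilde v$ by $v$ in the second term of (3.5), at a cost of $Ct_\infty$ in $L^2$. With $Z=g(z)$, $\tilde Z=g(\tilde z)$ and $V=g(v)$, this gives
$$\mathbb E\big([Z/\theta]_V-[\tilde Z/\theta]_V\big)^2\le Ct_\infty^2.\tag{3.9}$$

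Write $\tilde z=\sigma z+\zeta\bar u$, where $\bar u\perp z$ is a unit vector and $\zeta=\|P_z\tilde z\|$. The pair $(g(u),g(\bar u))$ is independent of $Z$. Whatever its correlation, each of the two events $\{|g(u)|\ge2,\ \pm g(\bar u)\ge4\}$ has probability at least $c$. On either event, $|V|\ge1$ if $|Z|\le4$.

First choose the sign to be that of $\sigma-1$, and require $\theta/4\le Z\le\theta/2$. Then $|\tilde Z-Z|\ge\zeta+|\sigma-1|\theta/4$, so (3.9) yields
$$\theta\,\min\{1,\ \zeta/\theta+|\sigma-1|\}^2\le Ct_\infty^2.$$
This proves the second bound, and the third when $\zeta\le\theta$.

If $\zeta>\theta$, choose the negative sign and require $\zeta\le Z\le2\zeta$. Then $[Z/\theta]_V\ge1$ and $\tilde Z\le0$. So (3.9) yields $\zeta\le Ct_\infty^2$.

To return to $G$, apply (3.6), pairing $z\pm\theta v$ with $\tilde z\pm\theta\tilde v$. We obtain
$$|t^2-t_\infty^2|\le\Delta\big(\|z-\tilde z\|/\theta+\|v-\tilde v\|\big)^2\le C\Delta\theta^{-3}t_\infty^2=C\theta\,t_\infty^2.$$
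Hence $t_\infty\le2t$ for large $w$. $\square$

**Lemma 3.10.** *For this choice of $\mu$ and $s$, the correlation $\rho$ has the following properties.*

1. *For $0<t\le1$, $\ \mathbb P(1-\rho^2\le t^2)\le C^k\,t^{2k-1}(t+\sqrt\theta)^{k-3}$.*
2. *For $x>0$, $\ \mathbb P\big(|\rho|\ge x+C(\sqrt\theta+1/k)\big)\le C\sqrt k\,\Psi(x)^{(k-2)/2}$.*
3. *For each $\kappa_1>\bar\kappa$ there is $x_0>0$ such that, for large $k$ and $w$, $\ \mathbb P(|\rho|\ge x)\le Ce^{-kx^2/(2\kappa_1^2)}$ for $0\le x\le x_0$.*

*Proof:* We use the cap bound: a uniform unit vector in $\mathbb R^N$ lies within distance $x$ of a given line through the origin with probability at most $x^{N-1}$.

(1) The event implies $\|s(\omega)\pm s(\omega')\|\le\sqrt2\,t$ for one sign. By the symmetry $v'\mapsto-v'$, it suffices to treat the minus sign. Fix $\omega$ and put $\sigma=\|D(z,v)\|/\|D(z',v')\|\in[1/2,2]$. By homogeneity, $\|D(z,v)-D(\sigma z',\sigma v')\|\le Ct$. Lemma 3.9 now has three consequences.

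- We have $\|P_zz'\|\le Ct(t+\sqrt\theta)$. This has probability at most $(Ct(t+\sqrt\theta))^{k-1}$.
- We have $\|\sigma v'-v\|\le Ct$. Given $z'$, this puts $u'$ within $Ct$ of a fixed line in $z'^\perp$, which has probability at most $(Ct)^{k-2}$.
- We have $|\sigma-1|\le\|\sigma z'-z\|\le Ct/\sqrt\theta$, and so $\|v'-v\|\le Ct/\sqrt\theta$. Given $z'$, this confines $\xi_1'$ and $\xi_2'$ to fixed intervals of length $Ct/\sqrt\theta$. That has probability at most $Ck^2t^2/(t+\sqrt\theta)^2$.

Multiplying the three bounds proves the claim.

(2) By (3.8), $\rho=u^TH(z,z')u'+O(\sqrt\theta+1/k)$. Let $\phi$ be the acute angle between the lines of $z$ and $z'$. Given $z,z',u'$, Lemma 3.4 and the cap bound give
$$\mathbb P\big(|u^TH(z,z')u'|\ge x\big)\le\big(1-x^2/\Gamma(\phi)^2\big)_+^{(k-2)/2}.$$
Integrate against the density of $\phi$, which is at most $C\sqrt k\sin^{k-2}\phi$.

(3) Choose $\phi_0<\pi/2$ with $\Gamma(\phi_0)<\kappa_1$. We have $\mathbb P(\phi<\phi_0)\le\sin^{k-1}\phi_0$, which is within the claimed bound when $x_0$ is small.

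Fix $z,z',u'$ with $\phi\ge\phi_0$. The function $F(u)=\langle D(z,u),D(z',u')\rangle$ is odd. By (3.8) and Lemma 3.4, its Lipschitz constant on the unit sphere of $z^\perp$ is at most $\kappa_2=\Gamma(\phi_0)+C\sqrt\theta$. Lévy's inequality [26] gives
$$\mathbb P(|F|\ge x)\le2e^{-(k-3)x^2/(2\kappa_2^2)}.$$
Since $|\rho|\le(1+O(\sqrt\theta+1/k))|F|+C/k$, the claim follows. $\square$

**Lemma 3.11.** *Fix an admissible pair $(\beta,b)$ and $\varepsilon>0$. Let $k\le r\le\beta k$ and $rb\le m$. With probability at least $1-Ck^{-1/2}$ over $\mathcal M$:*

1. *if $r\le2k-1$, then $\gamma_r=0$;*
2. *if $r\le(3-\varepsilon)k$, then $\gamma_r\le2\sqrt\theta$.*

*Proof:* Consider the zero sets of the nonzero linear forms obtained by multiplying a row of $W^{(i)}$ by a value of $J_{i-1}$. These are at most $w^{Ck}$ hyperplanes, and $G$ is linear on each cell of their arrangement. The vectors $z\pm\theta v$ have rotation-invariant laws and norm at least $1/2$. So for $\iota=w^{-C_2k}$ with $C_2$ large, both are farther than $\iota$ from all the hyperplanes with $\mu$-probability at least $1-e^{-k}$.

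Take $\delta=\iota^3$ in case 1 and $\delta=\sqrt\theta$ in case 2. We verify (3.3) on three ranges of $\rho$.

**Large correlations.** We have $R(\rho)\le1/\max(\sqrt{1-\rho^2},\delta)$. For a small constant $t_0$, let $t_j=2^{-j}t_0$. By Lemma 3.10(1),
$$\mathbb E\big[R(\rho)^r\,\mathbf 1\{1-\rho^2\le t_0^2\}\big]\le C^k\sum_{t_j\ge\delta}t_j^{2k-1-r}(t_j+\sqrt\theta)^{k-3}.$$
In case 1, this is at most $C^k\big(t_0^{k-3}+\theta^{(k-3)/2}k\log w\big)$. In case 2, it is at most $C^kt_0^{\varepsilon k-4}$. Recall that $\theta$ is a negative power of $w$. So both bounds are at most $e^{-k}$ when $t_0$ is small and $k,w$ are large.

**Small correlations.** Choose $\kappa_1>\bar\kappa$ with $\beta\kappa_1^2<b$. We have $\beta\log R_b(x)=\beta x^2/(2b)+O(x^4)$. Hence, for small $x_0$ and $c_0$,
$$R(x)^re^{c_0rx^2}\le\exp\Big((1-c)\frac{kx^2}{2\kappa_1^2}\Big),\qquad|x|\le x_0.$$
By Lemma 3.10(3), the range $|\rho|\le x_0$ contributes a bounded amount to (3.3).

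**Intermediate correlations.** On the compact interval $[x_0/2,\sqrt{1-t_0^2/2}]$, the continuous function $\Psi R_b^{2\beta}$ has maximum below $1$. Divide $[x_0,\sqrt{1-t_0^2}]$ into finitely many short intervals and apply Lemma 3.10(2) on each. By uniform continuity, this range contributes at most $e^{-ck}$ to $\mathbb ER(\rho)^r$ for large $k,w$.

After decreasing $c_0$, we obtain (3.3). Under the planted law, $\|\mathcal M_Ss(\omega)\|\le2\delta\sqrt r$ except with probability $e^{-r/2}$. Lemma 3.2 therefore proves case 2.

**An exact collision.** In case 1, work under the planted law and suppose that $z\pm\theta v$ are farther than $\iota$ from the hyperplanes. On the ball of radius $\iota/2$ about $(z,v)$, the map $D$ agrees with a linear map $\mathcal L:\mathbb R^{2k}\to\mathbb R^n$. By Lemma 3.9, its least singular value is at least $c\sqrt\theta$. Its range contains $s=s(\omega)$, so $U=\operatorname{range}(\mathcal L)\cap s^\perp$ has dimension $2k-1\ge r$.

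The restriction of $\mathcal M_S$ to $U$ is a standard Gaussian matrix. Its $r$-th singular value is at least $\iota$ except with probability $C\sqrt k\,\iota$, by the bound for square Gaussian matrices [27]. If also $\|\mathcal M_Ss\|\le2\delta\sqrt r$, there is $p\in U$ with
$$\mathcal M_S(D(z,v)+p)=0,\qquad\|p\|\le C\sqrt k\,\iota^2.$$
The preimage of $p$ under $\mathcal L$ has norm less than $\iota/2$. Thus $D(z,v)+p$ is itself a value of $D$, and it is nonzero because $p\perp s$. Hence $\gamma_r=0$. The events used have planted probability at least $1-Ce^{-k/2}$, and Lemma 3.2 applies. $\square$

### 3.6 Recovery Thresholds

**Theorem 3.12.** *Fix $h\in[0,1)$, $d\ge1$, $B\ge1$ and $\varepsilon\in(0,1)$. There are constants $c,C>0$, depending only on these, with the following property. Let $k,w\ge C$, let $G$ and $\mathcal M$ be as in Section 2, and fix $z_0\in\mathbb R^k$. With probability at least $1-Ck^{-1/2}$, the following hold for every $l\ge0$.*

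*(a) Exact recovery of all signals. If $m-2l\ge2k$, then $l$ outliers are correctable. If $m-2l\le2k-1$ and (N2) holds, they are not.*

*(b) Stable recovery of all signals. If $m-2l\ge(3+\varepsilon)k$ and $m\le Bk$, then $A_l\le C$. If $m-2l\le(3-\varepsilon)k$ and (N3) holds, then $A_l\ge w^c$. If $m-2l\ge(2+\varepsilon)k$ and $m\le Bk$, then $A_l\le w^C$.*

*(c) Recovery of one signal. Let $y=\mathcal MG(z_0)+e+\eta$ with arbitrary $\eta$ and $\|e\|_0\le l$. If $m-2l\ge k+1$ and $\eta=0$, then (2.2) returns $G(z_0)$. If $m-2l\ge(1+\varepsilon)k$ and $m\le Bk$, then $\|\hat x-G(z_0)\|\le C\|\eta\|/\sqrt m$.*

*Proof:* Condition on a network satisfying Lemma 3.6.

The set $\Sigma$ lies in finitely many subspaces of dimension at most $2k$, and $\Sigma_0$ in finitely many of dimension at most $k+1$. Almost surely, every $\mathcal M_S$ with at least that many rows is injective on each of them. With (3.2), this proves the positive noiseless statements.

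For the upper bounds under noise, apply Lemmas 3.7 and 3.8 with the following choices.

| Set | $r$ | Covering bound | $t$ |
|---|---|---|---|
| $\Sigma$ | $\lceil(3+\varepsilon)k\rceil$ | $(C/t)^{3k+2}$ | a small constant |
| $\Sigma$ | $\lceil(2+\varepsilon)k\rceil$ | $w^{Ck}(C/t)^{2k}$ | $w^{-C'}$, with $C'$ large |
| $\Sigma_0$ | $\lceil(1+\varepsilon)k\rceil$ | $(C/t)^{k+3}$ | a small constant |

In each case $r$ exceeds the exponent of $1/t$ by at least $\varepsilon k/2$, so the failure probability is at most $2e^{-k}$. Inequality (3.2) then bounds the error by $C\|\eta\|/(t\sqrt m)$.

For the negative part of (a), take $r=\min(m,2k-1)$. If $\kappa<1/\sqrt2$, then $(2,1)$ is admissible by Lemma 3.5. Otherwise, $(2,b)$ is admissible for the least integer $b>1+\Lambda^{1/2}$. Since $b\le3\Lambda^{1/2}$, condition (N2) gives $rb\le m$. Lemma 3.11 yields $\gamma_r=0$, and Theorem 3.1 applies.

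For the negative part of (b), take $r=\min(m,\lfloor(3-\varepsilon)k\rfloor)$. If $\kappa<1/\sqrt3$, then $(3,1)$ is admissible. Otherwise, $(3,b)$ is admissible for the least integer $b>1+\Lambda^{1/3}+\Lambda^{2/3}$. Since $b\le4\Lambda^{2/3}$, condition (N3) gives $rb\le m$. Lemma 3.11 and Theorem 3.1 yield $A_l\ge1/(2\sqrt\theta)\ge w^c$. $\square$

**Remarks:** (1) Take $l=0$ and $\kappa<1/\sqrt2$. Then, with high probability, $\mathcal MG$ is injective exactly when $m\ge2k$. Since $\mathcal M$ can be viewed as the next weight matrix, a Gaussian layer with fewer than $2k$ neurons placed after $G$ destroys injectivity.

(2) The negative part of (b) also holds with arbitrary biases. The biased network $\tilde G$ satisfies $\tilde G(tz)/t\to G(z)$ as $t\to\infty$, so its normalized secants approximate those of $G$.

The last theorem shows what happens when (N2) and (N3) fail for a nearly linear network.

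**Theorem 3.13.** *Fix $d,B\ge1$ and $\alpha,\varepsilon\in(0,1)$, and put $\beta_j=\min\{j,1/(1-\alpha)\}$ for $j=2,3$. There is $h_0<1$ such that each $h\in(h_0,1)$ admits constants $c,C>0$ with the following property. Let $k,w\ge C$ and $m=\lfloor(1-h)^{-\alpha}k\rfloor$, and let $G$ and $\mathcal M$ be as in Section 2. With probability at least $1-Ck^{-1/2}$, for every $l\ge0$:*

*(a) $l$ outliers are correctable if $m-2l\ge(\beta_2+\varepsilon)k$, and are not if $m-2l\le(\beta_2-\varepsilon)k$;*

*(b) $A_l\le C$ if $m-2l\ge(\beta_3+\varepsilon)k$, and $A_l\ge w^c$ if $m-2l\le(\beta_3-\varepsilon)k$.*

*Proof:* We may decrease $\varepsilon$ so that $\beta_2-\varepsilon>1$.

When $\beta_j=j$, the positive statement follows from Theorem 3.12, with $B$ enlarged if necessary. Otherwise, apply Lemma 3.8 with $T=\Sigma$, $t=\sqrt\lambda\le1-h$ and $r=\lceil(\frac1{1-\alpha}+\varepsilon)k\rceil$. Lemma 3.7 gives $N(\Sigma,t)\le(C/t)^k$, and $m/k\le t^{-\alpha}$. The failure probability is at most
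$$e^{-k}+(C/t)^k\Big(Ct^{1-\alpha}\sqrt{\log(1/t)}\Big)^r.$$
Here $C$ does not depend on $h$, so this is at most $2e^{-k}$ when $h$ is close to $1$. Theorem 3.1 then gives both correctability and a bounded $A_l$.

For the negative statements, take $\beta=\beta_j-\varepsilon$, $r=\lfloor\beta k\rfloor$ and $b=\lfloor(1-h)^{-\alpha}/4\rfloor$. Then $rb\le m$. As $h\to1$, the number $\Lambda=(1-\kappa)^{-1/2}$ is of order $(1-h)^{-1}$. Hence
$$\frac{\Lambda-1}{\Lambda^{1/\beta}-1}=O\big((1-h)^{-(1-1/\beta)}\big).$$
Since $1-1/\beta<\alpha$, Lemma 3.5 shows that $(\beta,b)$ is admissible for $h$ close to $1$. Apply Lemma 3.11 and Theorem 3.1. $\square$

**Remarks:** The two curves reach $2$ and $3$ at $\alpha=1/2$ and $\alpha=2/3$. Since $1-\kappa$ is of order $(1-h)^2$, these values correspond to the exponents $1/4$ and $1/3$ in (N2) and (N3).

## 4 Conclusions and Future Directions

We studied outlier correction for wide, bias-free Gaussian generators of fixed depth under Gaussian measurements. Under (N3), and for $m=O(k)$, the quantity $m-2l$ governs three different guarantees. About $k$ suffices for a signal fixed in advance, exactly $2k$ is needed for all signals, and $(3\pm\varepsilon)k$ is the threshold for stability independent of the widths. Between $(2+\varepsilon)k$ and $(3-\varepsilon)k$, every signal is identifiable, but the noise amplification lies between two powers of the width-to-input ratio.

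Several questions remain open. We do not claim that the constants $1/\sqrt2$ and $1/\sqrt3$ are optimal, and we have not determined the thresholds for intermediate slopes when $m/k$ is small. The exact power of the width in the unstable range is unknown. The proofs need large widths and random weights, so they do not cover narrow or trained networks. Finally, it would be valuable to know how closely polynomial-time decoders can approach these thresholds.
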